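# Non-expansive Optimization-Derived Learning Needs Quadratically Many Bits to Pass the ℓ₁ Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2022) prove that training and hyper-training converge jointly when a numerical operator is composed with a non-expansive network. We determine when the limit of their augmented Lagrangian scheme can use fewer measurements than the handcrafted ℓ₁ model in sparse coding. The dictionary is a $\delta n\times n$ Gaussian matrix, and the signal has about $\rho n$ nonzero entries with continuous symmetric amplitudes. Below the Donoho–Tanner threshold, every family of schemes whose hyper-parameters fit in $o(n^2)$ bits has an error floor independent of the noise level. This holds even when the hyper-parameters are optimized for the realized dictionary, and for arbitrary architectures, metrics, hidden states and output maps. The order is tight: $O(n^2)$ bits give a contractive scheme that works for every $\delta>\rho$. The bound also fails as soon as the network's Lipschitz constant may exceed one.

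## 1. Introduction

Optimization-Derived Learning (ODL) inserts trainable modules into an iterative solver. Training runs the solver, and hyper-training tunes the modules. Liu et al. (2022) describe both stages through a Generalized Krasnoselskii–Mann (GKM) scheme built from a non-expansive operator $\mathcal D_{\rm num}\circ\mathcal D_{\rm net}$. They show that their Bilevel Meta Optimization (BMO) method approximates the resulting bilevel problem.

Their theorems leave open how good the solution of that problem can be. In sparse coding, they attribute their gains over learned step sizes to having more hyper-training variables. We ask how many such variables are needed before a GKM scheme recovers signals that the original ℓ₁ model cannot.

Let $\delta$ be the ratio of measurements to unknowns, $\rho$ the fraction of nonzero entries, and $\delta_*(\rho)>\rho$ the ℓ₁ threshold. For a small fixed target error and a sufficiently small fixed noise level, the answer is as follows.

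| Measurement ratio | Bits of hyper-parameters needed |
|---|---|
| $\delta>\delta_*$ | none (classical) |
| $\rho<\delta<\delta_*$ | $\Theta(n^2)$ (this paper) |
| $\delta<\rho$ | no decoder succeeds (Wu & Verdú, 2012) |

Thus any fixed improvement of the threshold costs, up to a constant factor, as much as storing the dictionary at fixed precision.

### 1.1. Related Works

Learned sparse coding goes back to Gregor & LeCun (2010), with an ADMM version by Xie et al. (2019). Ryu et al. (2019) and Pesquet et al. (2021) obtain convergence from Lipschitz or monotonicity constraints on the network. Goujon (2026) and Murari et al. (2026) show that spectrally constrained ReLU networks are dense among non-expansive maps. A lower bound for these networks must therefore handle general non-expansive maps, including those that come from no objective function.

The ℓ₁ threshold is well understood (Donoho & Tanner, 2009; Chandrasekaran et al., 2012; Amelunxen et al., 2014). Non-convex decoders can pass it (Krzakala et al., 2012; Wu & Verdú, 2012).

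The closest earlier work is Celentano & Montanari (2022). They bound the error of least squares with a convex penalty that is chosen independently of the Gaussian matrix and satisfies a bounded-width condition. Their bound is explicit and covers general priors. We give up the explicit constant and treat sparse priors. In exchange, we need neither an objective function nor a width condition, and we let the scheme depend on the matrix. Traonmilin et al. (2021) prove that ℓ₁ is optimal among matrix-independent convex regularizers for criteria based on restricted isometry. To our knowledge, a quadratic bound on the required dependence on the matrix is new even for convex penalties.

We use Gordon's (1988) escape theorem, exchangeable pairs (Stein, 1986), and a Kac–Rice type calculation (Azaïs & Wschebor, 2009). Passing to a restriction on which a set becomes denser is a standard idea in combinatorics; see Ellis et al. (2023) for spaces of linear maps. Unruh (2007) removes bounded advice about a random oracle in a similar spirit.

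### 1.2. Our Contributions

- We show that a fixed scheme passes the ℓ₁ threshold on at most an $e^{-\Omega(n^2)}$ fraction of dictionaries of bounded norm. This gives the quadratic lower bound. Concentration for a single signal gives only $e^{-\Omega(n)}$.
- We give a matching contractive construction, and an example showing that the Lipschitz constant one cannot be relaxed.
- We prove that a Gaussian matrix stays close, in a moment sense, to a Gaussian matrix with one row and one column fixed after we condition on an exact fixed point. The estimate involves no condition number or iteration count.

## 2. The Algorithmic Framework

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $P_E$ for orthogonal projection onto $E$.

### 2.1. GKM Schemes for Sparse Coding

Let $Q\in\mathbb R^{m\times n}$ be the dictionary and $b\in\mathbb R^m$ the observation. The training variable is $z=(u,\lambda,y)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^d$. It consists of a code, a multiplier and a hidden state. Define the skew-symmetric operator
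$$S_Qz=(Q^\top\lambda,\,-Qu,\,0).$$
We consider
$$\mathcal D=\mathcal D_{\rm num}\circ\mathcal D_{\rm net},\qquad \mathcal D_{\rm num}=(H+\Phi+S_Q)^{-1}H. \tag{1}$$
This is the form of the proximal augmented Lagrangian operator in Liu et al. (2022, Appendix B.2). Their sparse coding model, $\min\kappa\|u\|_1+\|y\|_1$ subject to $Qu+y=b$, corresponds to
$$\Phi(z)=(\kappa\,\partial\|u\|_1,\ b-y,\ \lambda+\partial\|y\|_1).$$

**Assumption 2.1.** Each hyper-parameter $\omega\in\Omega$ specifies a dimension $d$ and a closed convex set $U$. For each $b$, it also specifies:

1. a matrix $H\succ0$ and a maximal monotone operator $\Phi$;
2. a map $\mathcal D_{\rm net}$ that is non-expansive in the norm induced by $H$;
3. a convex loss $\ell(z)$ with Lipschitz gradient;
4. a continuous output map $R(z)\in\mathbb R^n$.

The dependence on $b$ is Borel (for $\Phi$, through its resolvent) and otherwise arbitrary. These objects depend on $Q$ only through $\omega$ and $b$.

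The GKM operator averages $\mathcal D$ with the identity, so it has the same fixed points. They are the solutions of
$$0\in M(z)+S_Qz,\qquad M=\Phi+H(I-\mathcal D_{\rm net}). \tag{2}$$
The second summand of $M$ is continuous and monotone, so $M$ is maximal monotone.

### 2.2. Training and Hyper-training

BMO training targets the set
$$\hat{\mathcal S}=\operatorname{argmin}\{\ell(z):z\in{\rm Fix}(\mathcal D)\cap U\}.$$
For a true signal $x$, define
$${\rm err}_\omega=n^{-1/2}\sup_{z\in\hat{\mathcal S}}|R(z)-x|,$$
with ${\rm err}_\omega=\infty$ if $\hat{\mathcal S}$ is empty.

The family indexed by $\Omega$ is fixed before $Q$ is drawn. Hyper-training may then select $\omega$ with full knowledge of $Q$, unlimited labelled data and unlimited computation. The loss $\ell$ used on a test instance cannot use that instance's label $x$. A family with $p$ hyper-parameters of $\beta$ bits each has $\log_2|\Omega|\le p\beta$.

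## 3. Analysis of the Hyper-parameter Budget

Complete proofs are in the appendices.

**Assumption 3.1.** Fix $\delta,\rho\in(0,1)$ and an atomless symmetric law $\nu$ on $[-1,1]$. Let $m=\lfloor\delta n\rfloor$ and
$$b=Qx+\sigma\xi+\zeta,$$
where $Q,x,\xi,\zeta$ are independent. The entries of $Q$ are i.i.d. $N(0,1/n)$. The entries of $x$ are independent, each drawn from $\nu$ with probability $\rho$ and zero otherwise. The vector $\xi$ is standard Gaussian, and the corruption $\zeta$ has any law.

We denote the laws of $Q$ and $x$ by $\gamma$ and $\pi$. The Donoho–Tanner threshold is
$$\delta_*=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\}\in(\rho,1),\qquad g\sim N(0,1). \tag{3}$$
For $\delta>\delta_*$ and $\zeta=0$, minimizing $\|u\|_1$ subject to $|Qu-b|\le\sigma\sqrt n$ gives error $O(\sigma)$ with high probability (Chandrasekaran et al., 2012; Amelunxen et al., 2014).

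### 3.1. The Lower Bound

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold and $\delta<\delta_*$. There are $\varepsilon,c,C,\sigma_0>0$, depending only on $(\delta,\rho,\nu)$, with the following property. Let $0<\sigma\le\sigma_0$, $n\ge C\log(1/\sigma)$ and*
$$\log|\Omega|\le \frac{c\,n^2}{\log(1/\sigma)}.$$
*Then, with probability at least $1-e^{-cn}$ over $Q$,*
$$\max_{\omega\in\Omega}\ \mathbb P({\rm err}_\omega<\varepsilon\mid Q)\le e^{-cn}.$$

The floor $\varepsilon$ does not depend on $\sigma$. The proof gives the same bound for the least-norm point of $\hat{\mathcal S}$.

The argument has two stages. First, a fixed scheme fails even when a small fraction of the rows and columns of $Q$ are prescribed, in arbitrary bases. Second, a fixed point reveals only one row and one column. If the scheme succeeded on too many dictionaries, revealing successful fixed points would repeatedly raise the density of those dictionaries, until it exceeded one.

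### 3.2. Sharpness

**Theorem 3.2.** *Suppose Assumption 3.1 holds with $\delta>\rho$ and $\zeta=0$. There are $c,C>0$, depending only on $(\delta,\rho)$, such that the following hold for $n\ge C$ and $\sigma,\eta\in(0,1)$.*

1. *There is a family satisfying Assumption 2.1 with $\log|\Omega|\le n^2\log(7/\eta)$ such that, with probability at least $1-e^{-cn}$ over $Q$, some $\omega$ makes $\mathcal D$ a $(1-c)$-contraction and gives*
$$\mathbb P\big({\rm err}_\omega\le C(\sigma+\eta)\mid Q\big)\ge1-e^{-cn}.$$
2. *If $\mathcal D_{\rm net}$ may be $(1+\eta)$-Lipschitz, a single scheme has ${\rm err}\le C\sigma$ with probability at least $1-e^{-cn}$.*

Part 1 counts bits and makes no claim about the cost of evaluating the network. Part 2 concerns fixed points and makes no claim that the iteration converges.

## 4. Applications to ODL

Throughout this section, $\delta$, $\sigma$ and $n$ are as in Theorem 3.1.

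**The value reached by BMO.** Suppose $\mathcal D$ is a contraction and $U$ is the whole space, as in the stationarity theorem of Liu et al. The BMO iterates $z^K$ then converge to the unique fixed point for any smooth convex loss, even a supervised one (their Appendix A.2). Under the budget of Theorem 3.1, Fatou's lemma gives, with high probability over $Q$,
$$\liminf_{K\to\infty}\ \min_{\omega\in\Omega}\ \mathbb E\big[|R(z^K)-x|^2\mid Q\big]\ge\varepsilon^2n/2.$$

**Structured parameterizations.** At fixed precision, per-coordinate thresholds, diagonal metrics, short convolution filters and weight matrices of rank $o(n)$ all use $o(n^2)$ bits. A bounded number of such components cannot move the threshold.

**Pre-trained networks.** If $\omega$ is chosen independently of the test dictionary, we may condition on it and take $|\Omega|=1$. The lower bound then holds for networks of any size.

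**Other solvers.** The proof uses only (2). Taking $M(u,\lambda)=(A(u),\lambda+b)$ gives $0\in A(u)+Q^\top(Qu-b)$. This covers every convex penalty and the learned monotone operators of Pesquet et al. (2021).

## 5. Conclusions

In Gaussian sparse coding, the non-expansiveness that guarantees joint convergence also ties the scheme to the ℓ₁ threshold, unless its hyper-parameters carry order $n^2$ bits.

The result requires positive noise, and we do not know whether the factor $\log(1/\sigma)$ is necessary. It does not cover early stopping or fixed-point equations that apply $Q$ to several different vectors. It also does not cover a gradient step on the data term composed with a map that is non-expansive but not firmly so, as in the deconvolution scheme of Liu et al.

# Appendices

## A. Detailed Proofs

The constants $c,C$ may change from line to line. They never depend on $n$, $\sigma$ or the scheme. For a standard Gaussian vector $g$, let ${\rm gw}(A)=\mathbb E\sup_{a\in A}\langle a,g\rangle$. We use three standard facts.

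- **(F1)** If $f$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{q(f(g)-\mathbb Ef(g))}\le e^{q^2\Lambda^2/2}$ for all real $q$.
- **(F2)** The singular values of a standard Gaussian $k\times l$ matrix, $k\le l$, lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** A uniformly random subspace of codimension $k$ meets a closed subset $A$ of the unit sphere with probability at most $\exp(-\frac12(\sqrt{k-1}-{\rm gw}(A))_+^2)$. This is Gordon's (1988) bound combined with (F1).

### A.1. Conditioning on a Fixed Point

A *slice of order $j$* is an affine space
$$L=\{Q_0+G:\ G=P_EGP_F\},\qquad P_EQ_0P_F=0,$$
where $E\subset\mathbb R^m$ and $F\subset\mathbb R^n$ are subspaces of codimension at most $j$. In all our uses, $j<m-1$.

Let $\gamma_L$ be the law on $L$ with density proportional to $e^{-n|Q|^2/2}$. Prescribing $Qu$ and $Q^\top\lambda$ cuts $L$ down to a slice of order $j+1$, with subspaces $E\cap\lambda^\perp$ and $F\cap u^\perp$.

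**Lemma A.1.** *Let $B+B^\top\succ0$ and $\Delta(Q)=\det(B+S_Q)$. Then $\Delta>0$, and for every slice $L$ and every $q\ge1$,*
$$\|\Delta\|_{L^q(\gamma_L)}\le e^{3\sqrt{nq}}\,\|\Delta\|_{L^1(\gamma_L)}.$$

*Proof.* Parameterize $L$ by a standard Gaussian matrix $Z$. Let $\mathcal P$ be the linear span of its minors $\det Z_{IJ}$, including the constant $1$.

Distinct minors have disjoint sets of multilinear monomials. They are therefore orthogonal, and $\mathbb E(\det Z_{IJ})^2=|I|!$. By the Laplace and Cauchy–Binet formulas, $\mathcal P$ is invariant under translations, dilations, and left and right orthogonal transformations of $Z$.

*Step 1: $\Delta$ is a sum of squares of elements of $\mathcal P$.* Let $B_s$ be the symmetric part of $B$. Then $\Delta=\det B_s\cdot\det(I+X)$, where
$$X=B_s^{-1/2}(B-B_s+S_Q)B_s^{-1/2}$$
is skew-symmetric. Moreover, $\det(I+X)$ is the sum of the squared Pfaffians of the even principal submatrices of $X$. The empty submatrix contributes $1$, so $\Delta>0$.

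Each such submatrix corresponds to a two-form $\chi_0+\sum Z_{ij}\,v_i\wedge w_j$ with fixed $\chi_0,v_i,w_j$. Its Pfaffian is a constant multiple of the top exterior power of this form. Since
$$\Big(\sum Z_{ij}\,v_i\wedge w_j\Big)^{l}=\pm\, l!\sum_{|I|=|J|=l}\det Z_{IJ}\ v_I\wedge w_J,$$
the Pfaffian belongs to $\mathcal P$.

*Step 2: a derivative bound.* For $P=\sum c_{IJ}\det Z_{IJ}$ and any direction $Y$, we claim
$$\mathbb E(\partial_YP)^2\le|Y|^2\,\mathbb EP^2. \tag{4}$$
This is a version of Yang's (1962) bound for fermion pairs. By the singular value decomposition, we may take $Y$ diagonal. The derivative $\partial_{ii}$ sends the minors with $i\in I\cap J$ to distinct smaller minors, up to sign, and kills the others. By Cauchy–Schwarz,
$$\mathbb E(\partial_YP)^2\le|Y|^2\sum_i\mathbb E(\partial_{ii}P)^2=|Y|^2\sum_{|I|\ge1} c_{IJ}^2\,|I\cap J|\,(|I|-1)!\le|Y|^2\,\mathbb EP^2.$$

*Step 3: smoothing.* Let $\Psi(Z)=\mathbb E'\Delta(Z+tZ')$, where $Z'$ is an independent copy of $Z$.

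Elements of $\mathcal P$ are affine in each entry, so Step 1 and Jensen's inequality give $\Psi\ge\Delta$. Orthogonality of the minors gives $\mathbb E\Psi\le(1+t^2)^n\,\mathbb E\Delta$.

Apply (4) to $Z'\mapsto P(Z+tZ')$ for each square $P^2$ in Step 1. Cauchy–Schwarz then gives $|\partial_Y\Psi|\le2|Y|\Psi/t$, so $\log\Psi$ is $2/t$-Lipschitz. By (F1) and Jensen's inequality,
$$\|\Delta\|_q\le\|\Psi\|_q\le e^{2q/t^2}\,\mathbb E\Psi\le e^{2q/t^2+nt^2}\,\mathbb E\Delta.$$
Take $t^2=\sqrt{2q/n}$. ∎

Now let $M$ be a strongly monotone $C^1$ map, and let $z(Q)$ be the unique solution of $M(z)+S_Qz=0$. Take $Q_0+G$ and $Q_0+G'$ in the same slice, with solutions $z$ and $z'$. Skew-symmetry gives
$$0\le\langle M(z)-M(z'),z-z'\rangle=\langle\lambda,(G-G')u'\rangle+\langle\lambda',(G'-G)u\rangle. \tag{5}$$
The fiber $L_z=\{Q\in L:z(Q)=z\}$ is defined by $S_Qz=-M(z)$. When nonempty, it is therefore a slice with subspaces $E\cap\lambda^\perp$ and $F\cap u^\perp$.

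**Lemma A.2.** *Let $Q\sim\gamma_L$ and $z=z(Q)$.*

1. *Either $P_E\lambda$ and $P_Fu$ both vanish throughout $L$, or almost surely neither vanishes.*
2. *There is a version of the conditional law of $Q$ given $z$ such that, for all Borel $f:L\to[0,1]$ and all $q>1$,*
$$\mathbb E[f(Q)\mid z]\le e^{3\sqrt{nq}}\Big(\int f\,d\gamma_{L_z}\Big)^{1-1/q}. \tag{6}$$

*Proof.* By (5) and strong monotonicity, all matrices with $P_E\lambda=0$ lie in one fiber. The same holds for $P_Fu=0$. A fiber is null unless it equals $L$, which happens exactly when both projections vanish. This proves part 1. If $L_z=L$, part 2 is immediate.

Otherwise, work on the open set of full measure where neither projection vanishes. Put $B=DM(z)$. The differential of $z(\cdot)$ along $L$ is
$$Y\longmapsto-(B+S_Q)^{-1}S_Yz.$$
The map $Y\mapsto S_Yz$ depends only on $z$. Its kernel has dimension $(\dim E-1)(\dim F-1)$, so its rank is $r=\dim E+\dim F-1$. Its image is contained in, and hence equals, the $r$-dimensional space
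$$W=(F\times E\times\{0\})\cap z^\perp.$$

For $Q,Q'\in L_z$, the range of $S_Q-S_{Q'}$ lies in $W$. Thus $P_{W^\perp}(B+S_Q)$ is constant on $L_z$, and so is its kernel $T=(B+S_Q)^{-1}W$.

As a map from $T\oplus T^\perp$ to $W\oplus W^\perp$, the matrix $B+S_Q$ is block triangular. Its second diagonal block is constant on $L_z$. Consequently, the $r$-dimensional Jacobian of $z(\cdot)$ equals $c(z)/\det(B+S_Q)$ for some $c(z)>0$.

The map $z(\cdot)$ has constant rank $r$, so its image is countably $r$-rectifiable. By the coarea formula (Federer, 1969, 3.2.22), the conditional density on a fiber is proportional to the ambient density divided by this Jacobian. The conditional law is therefore proportional to
$$\det(B+S_Q)\,\gamma_{L_z}(dQ).$$
Hölder's inequality, Lemma A.1 and $f^{q/(q-1)}\le f$ give (6). ∎

### A.2. Monotonicity and Gaussian Width

The threshold (3) enters through a scalar coupling.

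**Lemma A.3.** *Let $x$ be one signal coordinate and $g\sim N(0,1)$ an independent variable. For every $\eta>0$, there are $\tau>0$, a bounded function $h$, and a variable $x^*$ such that $(x,x^*)$ is exchangeable and*
$$\mathbb E[x^*-x\mid x,g]=\tau h(x,g),\qquad \|g-h(x,g)\|_{L^2}\le\sqrt{1-\delta_*}+\eta.$$

*Proof.* The minimizer $t$ in (3) satisfies $\rho t=(1-\rho)\mathbb E(|g|-t)_+$. Define
$$h_*(x,g)=\begin{cases}g-t\operatorname{sgn}x,&x\ne0,\\ \operatorname{sgn}(g)\,(|g|-t)_+,&x=0.\end{cases}$$
Then $\mathbb Eh_*^2=\delta_*$, and the equation for $t$ says that $\mathbb Eh_*(g-h_*)=0$. Hence $\mathbb E(g-h_*)^2=1-\delta_*$.

For large $r$, let $\bar g$ be $g$ clipped to $[-r,r]$, and let $J=\{v:|v|\ge1/r\}$. Define $t_r$ by $\rho t_r=(1-\rho)\mathbb E(|\bar g|-t)_+$. Let $F_\nu$ be the distribution function of $\nu$. Consider three moves.

- From $x\ne0$, move to $v=F_\nu^{-1}(F_\nu(x)+\operatorname{sgn}(g)/r)$ at rate $|\bar g|/|v-x|$, provided the argument lies in $(0,1)$.
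- From $0$, move to $v\in J$ with the sign of $g$ at rate $2(|\bar g|-t)_+\,\nu(dv)/|v|$.
- From $x\in J$, move to $0$ at rate $t_r/|x|$.

The total rate is bounded, because $F_\nu$ is uniformly continuous. For small $\tau$, obtain $x^*$ by making each move with probability $\tau$ times its rate, and staying at $x$ otherwise.

The first move joins two quantiles at levels $1/r$ apart, with equal intensity in both directions. The other two moves have the common intensity $\rho t_r\nu(dv)/|v|$. Thus $(x,x^*)$ is exchangeable.

The drift divided by $\tau$ equals $\nu(J)\operatorname{sgn}(g)(|\bar g|-t)_+$ at $x=0$. At $x\neq0$, it equals
$$\bar g\,\mathbf 1\{0<F_\nu(x)+\operatorname{sgn}(g)/r<1\}-t_r\operatorname{sgn}(x)\mathbf 1_J(x).$$
This bounded function converges to $h_*$ in $L^2$ as $r\to\infty$. ∎

**Lemma A.4.** *For every $\eta>0$, there are $\alpha_0,c_1>0$ such that the following holds for large $n$. Let $\Gamma\subset[-1,1]^n\times\mathbb S^{n-1}$ be compact, and suppose that*
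$$\min\{\langle a,x'-x\rangle,\ \langle a',x-x'\rangle\}\le\alpha_0\sqrt n\quad\text{for all }(x,a),(x',a')\in\Gamma. \tag{7}$$
*Then the sections $\Gamma_x=\{a:(x,a)\in\Gamma\}$ satisfy*
$$\pi\big\{x:{\rm gw}(\Gamma_x)\ge(\sqrt{1-\delta_*}+\eta)\sqrt n\big\}\le e^{-c_1n}.$$

*Proof.* Take $n$ independent copies $(x_i,g_i,x_i^*)$ of the coupling in Lemma A.3, with accuracy $\eta/4$. Put $h_i=h(x_i,g_i)$ and $\alpha_0=\tau\eta/16$. When $\Gamma_x\neq\emptyset$, let $a=a(x,g)$ be a measurable maximizer of $\langle a,g\rangle$ over $\Gamma_x$. Define
$$\mathcal E=\{\Gamma_x\ne\emptyset,\ \langle a,h\rangle\ge\eta\sqrt n/4\}.$$

Let $\mathcal W$ be the list of unordered pairs $\{x_i,x_i^*\}$. Draw a conditionally independent copy $(x',g')$ of $(x,g)$ given $\mathcal W$, and let $\mathcal E'$ be the corresponding event.

By exchangeability, each $x_i'$ is an independent uniform choice from its pair. Given only $(x,g)$, the $x_i'$ are therefore independent, lie in $[-1,1]$, and have means $x_i+\tau h_i/2$. On $\mathcal E$, the conditional mean of $\langle a,x'-x\rangle$ is at least $2\alpha_0\sqrt n$.

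Apply Jensen's inequality, then (7) with symmetry, and then Hoeffding's inequality:
$$\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')\le2\,\mathbb P\big(\mathcal E,\ \langle a,x'-x\rangle\le\alpha_0\sqrt n\big)\le2e^{-\alpha_0^2n/2}.$$

By (F1) and Bernstein's inequality, the following hold outside an event of probability $e^{-cn}$ whenever $\Gamma_x\neq\emptyset$:
$$\langle a,g\rangle\ge{\rm gw}(\Gamma_x)-\eta\sqrt n/4,\qquad |g-h|\le(\sqrt{1-\delta_*}+\eta/2)\sqrt n.$$
If also ${\rm gw}(\Gamma_x)\ge(\sqrt{1-\delta_*}+\eta)\sqrt n$, these inequalities imply $\mathcal E$. The claim follows. ∎

### A.3. Failure on Every Slice of Small Order

A *smooth scheme* assigns to each $b$, in a Borel way, a strongly monotone $C^1$ map $M_b$ and an output map $R_b$. Its estimate is $\hat x=R_b(z)$, where $M_b(z)+S_Qz=0$. We call the event $|\hat x-x|<\varepsilon\sqrt n$ *success*.

**Proposition A.1.** *Let $\delta<\delta_*$. There are $\varepsilon,\theta,c_0>0$ and $\sigma_0\in(0,1/e]$ such that the following holds for large $n$ and $0<\sigma\le\sigma_0$. Let $L$ be a slice of order $j$ that contains a matrix of norm at most $3$, and suppose*
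$$(j+2)\log(1/\sigma)\le\theta n. \tag{8}$$
*If $Q\sim\gamma_L$, then every smooth scheme succeeds with probability at most $e^{-c_0n}$.*

*Proof.* Conditioning on $\zeta$ and shifting the index $b$ reduces the problem to $\zeta=0$. Put
$$s_0=\frac{1-\sqrt\delta}{2},\qquad \eta=\frac{\sqrt{1-\delta}-\sqrt{1-\delta_*}}4,$$
and take $\alpha_0,c_1$ from Lemma A.4. Choose $\alpha\in(0,1/e]$ so that
$$20\alpha\le s_0\alpha_0,\qquad4\alpha\le s_0\eta,\qquad8\alpha^2\le\mathbb Ex_1^2.$$
Set $\sigma_0=\alpha$. We choose $\theta\le1$ and $\varepsilon$ small in terms of these constants. Note that (8) gives $j\le\theta n$.

Write $Q=Q_0+G$. The hypothesis on $L$ gives $\|Q_0\|\le6$. Call $(x,Q,\xi)$ *regular* if all of the following hold, where $\bar x=P_Fx/|P_Fx|$:

- $x\in[-1,1]^n$ has at least $\rho n/2$ nonzero entries, and $|P_{F^\perp}x|\le\alpha\sqrt n<|P_Fx|$;
- $\|G\|\le3$, and $|G^\top v|\ge s_0|v|$ for all $v\in E$;
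- $\big||G\bar x|-\sqrt\delta\big|\le\alpha$ and $|\xi|\le\sqrt n$.

A $1/2$-net and Hoeffding's inequality give $\mathbb P(|P_{F^\perp}x|>\alpha\sqrt n)\le5^je^{-\alpha^2n/8}$. The other conditions follow from Hoeffding's inequality, (F1) and (F2). So, for small $\theta$, regularity fails with probability at most $e^{-cn}$. Regularity implies
$$|b|\le10\sqrt n,\qquad|Gx-P_Eb|\le7\alpha\sqrt n. \tag{9}$$

Call an instance *aligned* if $|P_{F\cap u^\perp}x|\le\alpha\sqrt n$, where $u$ is the code at the fixed point.

**Case (a): regular, non-aligned instances rarely succeed.** Let $\phi$ be the density of $\sigma\xi$. The joint law of $(x,Q,b)$ is
$$\pi(dx)\,\gamma_L(dQ)\,\phi(b-Qx)\,db. \tag{10}$$
Fix $b$, a solution value $z$, and an $x$ that is not aligned with it. Under $\gamma_{L_z}$, the vector $Qx+\sigma\xi$ is Gaussian with covariance at least $\sigma^2I+\alpha^2P_{E\cap\lambda^\perp}$. Hence
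$$\int\phi(b-Qx)\,\gamma_{L_z}(dQ)\le\alpha^{-m}\sigma^{-j-1}.$$
Apply (6) with $q=n$ to $f=\sigma^m\phi(b-Qx)$. Together with (8), this gives
$$\mathbb E_{\gamma_L}[\phi(b-Qx)\mid z]\le e^{3n}\alpha^{-n}\sigma^{-j-2}\le(e^4/\alpha)^n.$$
The ball $|b|\le10\sqrt n$ has volume at most $C^n$. Integrating (10), the probability of a regular, non-aligned success is at most
$$(C/\alpha)^n\sup_{v\in\mathbb R^n}\pi\{x:\|x\|_0\ge\rho n/2,\ |x-v|<\varepsilon\sqrt n\}.$$

Every $x$ in this set has at least $\rho n/4$ nonzero coordinates with $|x_i-v_i|\le2\varepsilon/\sqrt\rho$. The supremum is therefore at most $2^n\vartheta^{\rho n/4}$, where $\vartheta$ is the largest $\nu$-mass of an interval of length $4\varepsilon/\sqrt\rho$. Since $\nu$ is atomless, $\vartheta\to0$ as $\varepsilon\to0$. A choice of $\varepsilon$ independent of $\sigma$ makes the total at most $e^{-n}$.

**Case (b): regular, aligned instances rarely occur.** For such an instance,
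$$P_Fx=tP_Fu+P_{F\cap u^\perp}x$$
with $tP_Fu\ne0$. By Lemma A.2(1) and (10), we may discard the null event $P_E\lambda=0$.

Fix $b$ and a sign $s$. Consider all regular, aligned instances with this observation, with $\operatorname{sgn}t=s$ and with $P_E\lambda\ne0$. Let $\Gamma^{b,s}$ be the closure of the set of their pairs
$$(x,a),\qquad a=-s\,G^\top\lambda/|G^\top\lambda|.$$

*Step 1: $\Gamma^{b,s}$ satisfies (7).* Take two such instances. One of the two terms on the right of (5) is nonnegative, say the first. Multiplying it by $|t'|$ gives
$$s\langle\lambda,(G-G')t'u'\rangle\ge0.$$
By alignment, $(G-G')t'u'$ is within $6\alpha\sqrt n$ of $(G-G')x'$. By (9), the latter is within $14\alpha\sqrt n$ of $G(x'-x)$. All these vectors lie in $E$, so
$$\langle a,x'-x\rangle\le20\alpha\sqrt n\,\frac{|P_E\lambda|}{|G^\top\lambda|}\le\alpha_0\sqrt n.$$
Condition (7) passes to the closure.

Let $X_b$ be the set of $x$ for which ${\rm gw}(\Gamma_x^{b,s})\ge(\sqrt{1-\delta_*}+\eta)\sqrt n$ for some sign $s$. Lemma A.4 gives $\pi(X_b)\le2e^{-c_1n}$ for every $b$.

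*Step 2: the true signal rarely lies in $X_b$.* Let $\phi_x$ be the density of $b$ given $x$. Then
$$\mathbb P(\text{regular},\ x\in X_b)\le2e^{-c_1n}\int_{|b|\le10\sqrt n}\ \sup_{x\in[-1,1]^n}\phi_x(b)\,db. \tag{11}$$
The density $\phi_x$ is Gaussian, with covariance $\sigma^2I+n^{-1}|P_Fx|^2P_E$. Its mean lies in $V=E^\perp+Q_0F^\perp$, which has dimension $k\le2j$. Since $E^\perp\subset V$, the density factors over $V$ and $V^\perp$.

The factor on $V$ is at most $(2\pi\sigma^2)^{-k/2}$. By (8), its contribution to the integral is at most
$$\big(100en/(k\sigma^2)\big)^{k/2}\le\exp\big(2\theta n+\theta n\log(50e/\theta)\big),$$
where the left side is $1$ if $k=0$.

The factor on $V^\perp$ is centered and isotropic, with standard deviation in $[\sigma,2]$. Round this deviation up to a geometric grid of ratio $e^{1/n}$. The original density is at most $e$ times the rounded one, and the grid has at most $n^2$ points. This factor therefore contributes at most $en^2$.

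For small $\theta$ and large $n$, (11) is at most $e^{-c_1n/2}$.

*Step 3: alignment is rare when $x\notin X_b$.* Condition on $x$, $\xi$ and $G\bar x$, which together determine $b$. Assume that $x\notin X_b$ and $\big||G\bar x|-\sqrt\delta\big|\le\alpha$.

Regularity and alignment require two things: $G^\top$ has least singular value at least $s_0$ on $E$, and its range meets one of the two sets $\Gamma^{b,s}_x$. These conditions are invariant under left rotations of $G$ within $E$. We may therefore compute their probability using a matrix $G_1$, obtained from a fresh unconditioned copy $\tilde G$ by rescaling its column $\tilde G\bar x$ to length $|G\bar x|$.

Except with probability $e^{-cn}$, we have $\|G_1-\tilde G\|\le2\alpha$. Suppose $G_1$ satisfies both conditions, so that $G_1^\top v\in\Gamma_x^{b,s}$ with $|v|\le1/s_0$. Normalizing $\tilde G^\top v$ gives a unit vector within $4\alpha/s_0\le\eta$ of $\Gamma_x^{b,s}$.

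The $\eta$-neighborhood of $\Gamma_x^{b,s}$ in the unit sphere of $F$ has width at most
$$(\sqrt{1-\delta_*}+2\eta)\sqrt n=(\sqrt{1-\delta}-2\eta)\sqrt n.$$
The range of $\tilde G^\top$ is a uniformly random subspace of $F$, of codimension at least $n-j-m$. For small $\theta$,
$$\sqrt{n-j-m-1}\ge(\sqrt{1-\delta}-\eta)\sqrt n.$$
By (F3), the range meets the neighborhood with probability at most $e^{-\eta^2n/2}$ for each sign.

Adding the bounds for irregularity and for the two cases proves the proposition. ∎

### A.4. The Quadratic Exponent

For an estimator $\hat x(Q,b)$, let $p(Q)$ be its probability of success over $(x,\xi,\zeta)$. An undefined estimate counts as a failure. Set
$$\mathcal Q=\{Q:\|Q\|\le3,\ p(Q)>e^{-c_0n/4}\}.$$

**Proposition A.2.** *There are $c_2,C>0$ such that, for $0<\sigma\le\sigma_0$ and $n\ge C\log(1/\sigma)$, every smooth scheme satisfies*
$$\gamma(\mathcal Q)\le\exp\big(-c_2n^2/\log(1/\sigma)\big). \tag{12}$$

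*Proof.* Let $\beta_j$ be the supremum of $\gamma_L(\mathcal Q)$ over slices of order $j$. Then $\gamma(\mathcal Q)=\beta_0\le\beta_j\le1$.

Put $q=c_0^2n/144$, so that $3\sqrt{nq}=c_0n/4$. If $\beta_0<e^{-c_0nq/4}$, then (12) already holds. We may thus assume that $\beta_j^{-1/q}\le e^{c_0n/4}$ for all $j$.

Let $j$ satisfy (8), let $L$ be a slice of order $j$ meeting $\mathcal Q$, and draw $Q\sim\gamma_L$. Conditioning on $(x,\xi,\zeta,Qx)$ fixes $b$ and leaves $Q$ with law $\gamma_{L'}$ for a slice $L'$ of order $j+1$. Conditioning further on $z$ determines whether the scheme succeeds. By (6),
$$\mathbb P(Q\in\mathcal Q\mid x,\xi,\zeta,Qx,z)\le e^{c_0n/4}\beta_{j+2}^{1-1/q}\le e^{c_0n/2}\beta_{j+2}.$$
The definition of $\mathcal Q$ and Proposition A.1 now give
$$e^{-c_0n/4}\,\gamma_L(\mathcal Q)\le\mathbb P(\text{success},\ Q\in\mathcal Q)\le e^{-c_0n}\,e^{c_0n/2}\beta_{j+2}.$$
Taking the supremum over $L$ yields
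$$\beta_j\le e^{-c_0n/4}\beta_{j+2}.$$
Starting from $j=0$, condition (8) allows $\lfloor\theta n/(2\log(1/\sigma))\rfloor$ applications of this inequality. This proves (12). ∎

*Proof of Theorem 3.1.* Property (12) passes to pointwise limits of estimators. Indeed, suppose $\hat x_k\to\hat x$ wherever $\hat x$ is defined. Success is an open condition, so Fatou's lemma gives $p\le\liminf p_k$. Hence $\mathcal Q\subset\liminf\mathcal Q_k$, and a second use of Fatou's lemma gives (12) for $\hat x$.

Fix $\omega$, and let $z^\circ$ be the least-norm point of $\hat{\mathcal S}$ when that set is nonempty. We express $z^\circ$ as an iterated limit of solutions of smooth schemes. Let $\mathcal Z$ be the closed convex solution set of (2), and put
$$\psi=\ell+k\operatorname{dist}(\cdot,U)^2+\tfrac\mu2|\cdot|^2.$$

1. By the standard penalty and Tikhonov limits, the minimizer of $\psi$ on $\mathcal Z$ tends to $z^\circ$ as first $k\to\infty$ and then $\mu\to0$.

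2. Let $z_t$ be the zero of $M+t\nabla\psi+S_Q$. Monotonicity gives $\langle\nabla\psi(z_t),z_t-z\rangle\le0$ for all $z\in\mathcal Z$, so $\psi(z_t)\le\min_{\mathcal Z}\psi$. Thus $z_t$ is bounded, and its limit points as $t\to0$ lie in $\mathcal Z$. It therefore converges to the minimizer of $\psi$ on $\mathcal Z$.

3. Write $M+t\nabla\psi=M'+t\mu I$, where $M'$ is maximal monotone. Let $M'_\tau$ be the Yosida approximation of $M'$ of index $\tau$, mollified at radius $\tau^2$. Then $M'_\tau+t\mu I$ defines a smooth scheme. Put $A=t\mu I+S_Q$. The Yosida approximation is $1/\tau$-Lipschitz and takes the value $-Az_t$ at $z_t-\tau Az_t$. At that point, $M'_\tau+A$ has norm at most $\tau(1+|A^2z_t|)$. By strong monotonicity, its zero tends to $z_t$ as $\tau\to0$.

Since $R$ is continuous, the estimator $R(z^\circ)$ satisfies (12). Moreover, ${\rm err}_\omega<\varepsilon$ implies that this estimator succeeds. A union bound over $\Omega$, together with $\mathbb P(\|Q\|>3)\le2e^{-n/2}$, proves the theorem for small enough $c$. ∎

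## B. The Operators in Theorem 3.2

Fix $\rho'=(\rho+\delta)/2$, and let $\Sigma$ be the set of vectors with at most $\rho'n$ nonzero entries. For $\kappa>0$, put
$$\mathcal X_Q=\{x\in\Sigma:\ |Q(x'-x)|\ge\kappa|x'-x|\text{ for all }x'\in\Sigma\}.$$
Call $Q$ *good* if its singular values lie in $[s_0,3]$, where $s_0=(1-\sqrt\delta)/2$, and $\pi(\mathcal X_Q)\ge1-e^{-cn}$. The next lemma is a standard form of stable identifiability (compare Wu & Verdú, 2012).

**Lemma B.1.** *For suitable $\kappa,c>0$ and large $n$, the matrix $Q$ is good with probability at least $1-e^{-cn}$.*

*Proof.* Fix $x\in\Sigma$. The differences $x'-x$ lie in at most $2^n$ subspaces of dimension at most $\rho'n+1$. Take a $\kappa$-net of the unit sphere of each subspace.

If $\|Q\|\le3$ and $x\notin\mathcal X_Q$, some net point $v$ has $|Qv|\le4\kappa$. This event has probability at most
$$2^n(3/\kappa)^{\rho'n+1}(C\kappa)^m,$$
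which is at most $e^{-n}$ for small $\kappa$. Also, $\pi(\Sigma)\ge1-e^{-cn}$. Markov's inequality and (F2) finish the proof. ∎

*Proof of Theorem 3.2.* In both parts, take $H=I$, $\ell=0$, $R(z)=u$, and $U$ equal to the whole space. We work on the event $|\xi|\le\sqrt n$, which has probability at least $1-e^{-cn}$.

**Part 1.** Let $\Omega$ be a maximal $\eta$-separated set of good matrices in operator norm. A volume bound gives $|\Omega|\le(7/\eta)^{mn}$.

For $A\in\Omega$, the map $Ax\mapsto x$ is $1/\kappa$-Lipschitz on $A\mathcal X_A$. By Kirszbraun's theorem, it has a $1/\kappa$-Lipschitz extension $\psi_A:\mathbb R^m\to\mathbb R^n$. Define
$$N(u)=u-\psi_A(Au)+\kappa^{-2}A^\top Au.$$
This map is Lipschitz with constant $\Lambda=1+3/\kappa+9/\kappa^2$. For $v=u-u'$,
$$\langle N(u)-N(u'),v\rangle\ge|v|^2-\kappa^{-1}|Av||v|+\kappa^{-2}|Av|^2\ge\tfrac34|v|^2.$$

Take $d=0$ and
$$\Phi(u,\lambda)=(0,b),\qquad\mathcal D_{\rm net}(u,\lambda)=(u-\tau N(u),\lambda),\qquad\tau=\frac3{4\Lambda^2}.$$
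The network multiplies squared distances in $u$ by at most $1-9/(16\Lambda^2)$, so Assumption 2.1 holds. For good $Q$,
$$|(I+S_Q)^{-1}(u,\lambda)|^2\le|u|^2+\frac{|\lambda|^2}{1+s_0^2}.$$
Thus $\mathcal D$ is a $(1-c)$-contraction. By (2), its fixed point satisfies $Qu=b$ and $N(u)\perp\ker Q$.

Choose $A\in\Omega$ with $\|A-Q\|\le\eta$, and let $x\in\mathcal X_A\cap[-1,1]^n$. Put $\tilde x=x+\sigma Q^+\xi$, where $Q^+$ is the pseudoinverse. Then $v=u-\tilde x\in\ker Q$. We have
$$|\tilde x-x|\le\sigma\sqrt n/s_0,\qquad |Av|\le\eta|v|,\qquad N(x)=\kappa^{-2}A^\top Ax.$$
Therefore
$$\tfrac34|v|^2\le-\langle N(\tilde x),v\rangle\le\big(\Lambda\sigma/s_0+3\eta/\kappa^2\big)\sqrt n\,|v|.$$
This gives $|u-x|\le C(\sigma+\eta)\sqrt n$. Since $A$ is good, it holds with the required probability.

**Part 2.** Take $y=(y_1,y_2)\in\mathbb R^m\times\mathbb R$. Let $\mathcal N$ be the normal cone operator of the ball $|y_1|\le\sigma\sqrt n$. Define
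$$\Phi(z)=(0,\ b-y_1,\ \lambda+\mathcal N(y_1),\ 0),$$
$$\mathcal D_{\rm net}(z)=\big(u,\ \lambda,\ y_1,\ y_2-\eta\operatorname{dist}(u,\Sigma)\big).$$
Then $\Phi$ is maximal monotone and $\mathcal D_{\rm net}$ is $(1+\eta)$-Lipschitz. The fixed points still solve (2), so each has $u\in\Sigma$ and $|Qu-b|\le\sigma\sqrt n$.

If $x\in\mathcal X_Q$, then $(x,0,\sigma\xi,0)$ is a fixed point, and every fixed point satisfies
$$\kappa|u-x|\le|Q(u-x)|\le2\sigma\sqrt n.$$
Lemma B.1 completes the proof. ∎
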